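# Shadows in depth-first directional search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-first directional search (DFDS) walks along random rays with a step $R_\epsilon$ and accepts the first sufficiently improving point. A ray aimed at the global minimizer can therefore be intercepted by a point that is only slightly better. We ask how long an objective can keep its minimizer in such a shadow. Let $\rho$ be the diameter of the feasible set in units of $R_\epsilon$, let $n\propto1/\epsilon$ be the known bound on the number of iteration points, and fix the dimension $N\ge3$. We show that the worst-case expected number of directions is of order $n\rho^{N-1}$ whenever $n\le(\rho/\log^3\rho)^{N-1}$. Stopping at the first improvement can thus nearly square the cost of a complete line search. The shadow cannot last indefinitely: $O(\rho^{3N}\log\rho)$ directions suffice on average, whatever the value of $n$. Finally, the number of failed directions that must be tolerated before stopping is of exact order $\rho^{N-1}\log\min\{n,\rho\}$. This disproves and replaces the success probability bound previously stated for DFDS.

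## 1 Introduction

We study the problem
$$\min\ f(x)\qquad\text{s.t.}\quad x\in\mathcal X,\tag{1}$$
in which $f$ is continuous and possibly nonconvex, and $\mathcal X\subset\mathbb R^N$ is compact and convex with diameter $D_0$. We write $x^*$ for a minimizer and $f^*$ for the minimum. Quantitative regularity is assumed only near the optimum: for the tolerance $\epsilon$, a radius $R_\epsilon$ is given within which $f$ rises by at most $\epsilon/3$ from any $\epsilon$-optimal point. Put $\rho=D_0/R_\epsilon$. In this section, implied constants may depend on $N$.

For sampling methods, the behavior of $f$ away from $x^*$ does not matter. If the ball of radius $R_\epsilon$ about $x^*$ is feasible, pure random search (PRS) hits it after $O(\rho^N)$ evaluations on average [2]. Pure adaptive search, which samples uniformly from the improving set, is analyzed through the volumes of the level sets alone [3].

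Several directional methods are equally robust. Each trial of improving hit-and-run (IHR) [4] lands in that ball with probability at least of order $\rho^{-N}$. Cartis, Massart and Otemissov [5] minimize $f$ globally over random affine subspaces, and for lines their success probability has order $\rho^{-(N-1)}$. In both cases every trial has a chance to finish the search. The complexity theory of randomized direct search for nonconvex functions mainly concerns stationary points; see the survey [6].

Zhang and Xing [1] introduced DFDS, which they compare to a searchlight. It evaluates $f$ at spacing $R_\epsilon$ along a random ray and moves to the first point that is better by $\epsilon/3$. It stops after $M$ consecutive rays have failed. They show that a ray succeeds with probability at least $p_{N,\alpha}$, the relative area of a spherical cap aimed at $x^*$. Multiplying by the number of iteration points, which is at most
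$$k_{\max}=\Big\lfloor\frac{f(x_0)-f^*}{\epsilon/3}\Big\rfloor,$$
they obtain a complexity bound with a factor $1/\epsilon$. They also state that the output is $\epsilon$-optimal with probability at least $1-(1-p_{N,\alpha})^M$ [1, Theorem 2].

The factor $1/\epsilon$ has no counterpart for the other methods. It can be necessary only if the rays aimed at $x^*$ are intercepted again and again by slightly better points. Each intercepting point then needs an interceptor of its own, closer to $x^*$. This suggests our question: *for how long can an objective keep its minimizer in the shadow?* We know of no earlier lower bound for DFDS, and of no upper bound free of $k_{\max}$.

For $N\ge3$ and instances with $k_{\max}\le n$, we prove the following.

1. The worst-case expected number of directions has order $n\rho^{N-1}$ for $n$ up to $(\rho/\log^3\rho)^{N-1}$. In particular, on a smooth objective DFDS can need $\rho^{2N-1-o(1)}$ evaluations, while PRS, IHR and a complete line search need $O(\rho^N)$.
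2. On every instance, the expected number of iteration points before the optimal set is reached is $O(\rho^{2N+1}\log\rho)$. The factor $1/\epsilon$ can therefore be replaced by a function of $\rho$ alone.
3. The least $M$ that guarantees success with probability $1/2$ has order $\rho^{N-1}\log\min\{n,\rho\}$, for all large $n$ and $\rho$. There are instances on which the bound of [1, Theorem 2] tends to one while the true success probability tends to zero.

The upper bound ranks points by level set volume, as in [3]. It combines this with a standard form of the $L^p$-improving property of spherical means, due to Strichartz [7] and Littman [8]. The lower bound uses thin cells, similar to Knapp's example in Fourier restriction theory, arranged into a conveyor that carries intercepted iterates back away from $x^*$. We exclude unwanted integer distances by small horizontal displacements, an idea that goes back to Sárközy [9].

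Section 2 fixes notation and recalls some facts about the sphere. Section 3 proves the upper bounds, and Section 4 constructs the worst-case instances. Section 5 lists what remains open.

## 2 Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\overline{\mathcal B}(x,r)$ is the closed ball with center $x$ and radius $r$. The Lebesgue measure of a set $\mathcal E$ is $|\mathcal E|$, and $\sigma$ is the uniform probability measure on $\mathcal S^{N-1}$. We always take $N\ge3$ and $\rho\ge2$, and we abbreviate
$$R=R_\epsilon,\qquad\delta=\epsilon/3.$$
The symbols $c,C$ denote positive absolute constants, and $c_N,C_N$ denote positive constants depending only on $N$. Their values may change between occurrences.

**Definition 1.** The extended set $\mathcal X_R$ consists of the points within distance $R$ of $\mathcal X$. A point $y$ is *$\delta$-better* than $x$ if $f(y)\le f(x)-\delta$. A point $x$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$. The *grid points* from $x$ in a direction $d$ are $x+kRd$, $k=1,2,\dots$.

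We use the regularity assumption of [1].

**Assumption 1.** The function $f$ is continuous on $\mathcal X_R$. If $x\in\mathcal X_R$ is $\epsilon$-optimal, then $f\le f(x)+\delta$ on $\overline{\mathcal B}(x,R)\cap\mathcal X_R$.

Let $\gamma_N$ be the volume of the unit ball of $\mathbb R^{N-1}$ divided by the area of $\mathcal S^{N-1}$. We need three facts about $\sigma$.

* **(F1)** If the orthogonal projection of a set of directions onto a hyperplane contains a ball of radius $a$, then the set has probability at least $\gamma_Na^{N-1}$.
* **(F2)** A spherical cap of angular radius $\arcsin a$, with $a\le1/2$, has probability at most $2\gamma_Na^{N-1}$.
* **(F3)** The Fourier transform satisfies $|\widehat\sigma(\xi)|\le C_N(1+\|\xi\|)^{-(N-1)/2}$ [10, Chapter VIII].

The first two hold because the Jacobian of the projection is at most $1$, and is at least $1/2$ on such a cap when we project along its axis.

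## 3 Convergence and Complexity of DFDS

We first recall the algorithm of [1].

**Algorithm 1 (DFDS).** The input consists of $x_0\in\mathcal X$, $R$, $\epsilon$ and $M$.

1. At the iteration point $x_k$, draw a direction $d\sim\sigma$ independently of the past.
2. Examine the grid points from $x_k$ in direction $d$ in order, as long as they lie in $\mathcal X_R$. The first one that is $\delta$-better than $x_k$ becomes $x_{k+1}$. If there is none, the direction fails.
3. If $M$ directions have failed at the current iteration point, output a point of $\mathcal X$ within distance $R$ of it. Otherwise return to Step 1.

**Definition 2.** Let $\mathcal U=\{x\in\mathcal X_R: f(x)>f^*+2\delta\}$. In the run with $M=\infty$, let $I_\epsilon$ be the number of iteration points in $\mathcal U$, and let $M_\epsilon$ be the total number of directions drawn at these points. Let $p_x$ be the probability that a direction drawn at $x$ succeeds.

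A run with finite $M$ agrees with the run with $M=\infty$ until it stops. If it stops outside $\mathcal U$, its output is $\epsilon$-optimal by Assumption 1. Given the iteration points, the numbers of directions drawn at them are independent geometric variables with parameters $p_{x_k}$.

The first lemma is the cap argument of [1, Lemma 3]. Set
$$p=\gamma_N\Big(\frac{\sqrt3}{2(\rho+1)}\Big)^{N-1}.$$

**Lemma 1.** *Let $x\in\mathcal X_R$, $z\in\mathcal X$ and $r\ge R$. Suppose that $\overline{\mathcal B}(z,r)$ lies in $\mathcal X_R$ and consists of points $\delta$-better than $x$. Then a random direction from $x$ has a grid point in this ball with probability at least $p\,(r/R)^{N-1}$. In particular, $p_x\ge p$ for all $x\in\mathcal U$.*

*Proof.* The point $x$ lies outside the ball, and $\|x-z\|\le D_0+R$. A ray within the angle $\arcsin\big(\sqrt3r/(2\|x-z\|)\big)$ of $z-x$ meets the ball in a chord of length at least $r\ge R$. This chord contains a grid point, and (F1) gives the bound. Such a direction succeeds because $\mathcal X_R$ is convex. For the last claim, take the ball $\overline{\mathcal B}(x^*,R)$. ∎

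The accepted point need not lie in the ball of Lemma 1. To limit the number of interceptions, we show that the iterates cannot stay long in a set of small volume. Rescale so that $R=1$. Let $\sigma_k$ be the uniform probability measure on the sphere of radius $k$, and put
$$\nu=\sum_{1\le k\le\rho+2}\sigma_k .$$
By Lemma 1, every Borel function $g\ge0$ satisfies
$$E[g(x_{k+1})\mid x_k=x]\le p^{-1}(\nu*g)(x)\qquad\text{for all }x\in\mathcal U.\tag{2}$$

The following estimate is a restricted form of the inequality in [7, 8]. We include its standard proof.

**Lemma 2.** *If $g\in L^2$ vanishes outside a Borel set $\mathcal E$ of finite measure, then*
$$\|\mathbf 1_{\mathcal E}\,(\nu*g)\|_2\le C_N|\mathcal E|^{\frac{N-1}{N+1}}\|g\|_2.$$

*Proof.* We may assume $|\mathcal E|>0$. Take a Schwartz function $\psi$ with $0\le\widehat\psi\le1$ and $\widehat\psi=1$ on the unit ball, and let $\psi_t(x)=t^N\psi(tx)$.

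Every ball of radius $r$ has $\sigma$-measure at most $C_Nr^{N-1}$, so $\|\sigma*\psi_t\|_\infty\le C_Nt$. By (F3), the Fourier transform of $\sigma-\sigma*\psi_t$ is bounded by $C_Nt^{-(N-1)/2}$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|\mathbf 1_{\mathcal E}\,(\sigma*g)\|_2\le C_N\big(t|\mathcal E|+t^{-(N-1)/2}\big)\|g\|_2.$$
Choose $t=|\mathcal E|^{-2/(N+1)}$. By scaling, the corresponding factor for $\sigma_k$ is $C_N(|\mathcal E|/k^N)^{(N-1)/(N+1)}$. These factors are summable in $k$, since $N(N-1)/(N+1)\ge3/2$. ∎

**Lemma 3.** *Let $\mathcal J$ be an interval and $\mathcal E=\{x\in\mathcal U:f(x)\in\mathcal J\}$. The expected number of iteration points in $\mathcal E$ is at most*
$$C_N\big(1+\rho^{N+1}|\mathcal E|/R^N\big)\log\rho.$$

*Proof.* Let $R=1$. Choose $v=c_N\rho^{-(N+1)}\le1$ so that the factor in Lemma 2 is at most $p/2$ whenever $|\mathcal E|\le v$.

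Suppose first that $|\mathcal E|\le v$. For $x\in\mathcal E$, let $\pi_i(x)$ be the probability that the next $i$ iteration points after $x$ all lie in $\mathcal E$. Set $\pi_i=0$ outside $\mathcal E$. By (2),
$$\pi_{i+1}\le p^{-1}\mathbf 1_{\mathcal E}\,(\nu*\pi_i)$$
at every point. Lemma 2 therefore gives $\|\pi_i\|_2\le2^{-i}$.

Since $N\ge3$, (F3) implies $\widehat\sigma\in L^4$. Hence $\nu*\nu$ has a density in $L^2$, of norm $\|\widehat\nu\|_4^2\le C_N\rho^2$. For every $x$, it follows that
$$\pi_{i+2}(x)\le p^{-2}(\nu*\nu*\pi_i)(x)\le C_N\rho^{2N}2^{-i}.$$
Together with $\pi_i\le1$, this yields $\sum_i\pi_i(x)\le C_N\log\rho$. The values $f(x_k)$ decrease, so the visits to $\mathcal E$ are consecutive. The Markov property at the first visit proves the lemma in this case.

In general, cut $\mathcal J$ at the quantiles of levels $v,2v,\dots$ of the image under $f$ of Lebesgue measure on $\mathcal E$. There are at most $|\mathcal E|/v$ cut values, and each is attained by at most one iteration point. Removing them leaves at most $1+|\mathcal E|/v$ intervals, each of which corresponds to a subset of $\mathcal E$ of volume at most $v$. Apply the first case to each interval. ∎

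**Theorem 1.** *Let $\bar n=\min\{k_{\max},\,C_N\rho^{2N+1}\log\rho\}$. Under Assumption 1, the following statements hold.*

1. *$E[I_\epsilon]\le\bar n$ and $E[M_\epsilon]\le\bar n/p$.*
2. *DFDS outputs an $\epsilon$-optimal point with probability at least $1-\bar n(1-p)^M$.*

*Proof.* Each move lowers $f$ by at least $\delta$, so $I_\epsilon\le k_{\max}$. The other bound on $E[I_\epsilon]$ is Lemma 3 with $\mathcal E=\mathcal U$, because $|\mathcal U|\le C_N\rho^NR^N$.

By Lemma 1, each iteration point in $\mathcal U$ uses at most $1/p$ directions on average. Its first $M$ directions all fail with probability at most $(1-p)^M$. Summing over the iteration points gives both statements. ∎

## 4 Worst-Case Instances

We now build an objective on which rays aimed at $x^*$ are intercepted about $n$ times. Apart from a well around $x^*$, it is low only on tiny cells, which are arranged in columns pointing toward the well.

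Each cell is shadowed by the next cell of its column, $K$ steps closer to the well. A second kind of move leads to the next column, and two such moves carry the iterate one step away from the well. These moves are short, so they are more likely than an interception by a factor of order $K^{N-1}$. For $N\ge3$ this outweighs the $K$ steps lost in an interception.

### 4.1 Construction

By rescaling $x$ and $f$, we take $R=\delta=1$. Let $C_0$ be a large absolute constant, and let $\rho$ and the integer $n$ satisfy
$$\rho\ge C_0,\qquad C_0\le n\le\Big(\frac{\rho}{C_0\sqrt N\log^3\rho}\Big)^{N-1}.\tag{3}$$
Write points as $(y,z)\in\mathbb R^{N-1}\times\mathbb R$, call $y$ the horizontal part, and let $e=(0,1)$. The feasible set, the minimizer and the well are
$$\mathcal X=\overline{\mathcal B}(0,\rho/2),\qquad x^*=\tfrac\rho4e,\qquad\mathcal W=\overline{\mathcal B}(x^*,5).$$
The parameters are
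$$K=10^8,\qquad\ell=\lfloor n/6\rfloor,\qquad J=4+\Big\lceil\frac{\log_2(2\ell^2)}{N-1}\Big\rceil,\qquad H=KJ,$$
$$\phi=50/\rho,\qquad s_h=30\phi h,\qquad s=s_H,\qquad\theta=10^3H^2s.$$
Since $\ell\le\rho^{N-1}$, we have $H\le C\log\rho$ and $\theta\le C\log^3\rho/\rho$. For $C_0$ large enough, therefore,
$$H+6\le\frac\rho8,\qquad\theta\le\frac1{100},\qquad\theta^3\le\phi\le s\le\frac{\theta}{1000},\qquad(12\theta\sqrt N)^{-(N-1)}\ge n.\tag{4}$$

**Columns.** The grid $\{0,\dots,\lfloor1/(12\theta\sqrt N)\rfloor\}^{N-1}$ has at least $n$ points and has a Hamiltonian path. Let $a_0,\dots,a_\ell$ be the first vertices of this path, and let $v_i=a_{i+1}-a_i$. With $\Lambda=1+\sqrt2$, the base points of the columns are
$$b_{2i}=(\Lambda\theta a_i,\ 0),\qquad b_{2i+1}=(\Lambda\theta a_i+\sqrt2\,\theta v_i,\ \theta^2/2).$$
Their horizontal parts have norm at most $\Lambda/12<0.21$. They are also pairwise at least $\theta$ apart. Indeed, the even ones are distinct vertices of the lattice $\Lambda\theta\mathbb Z^{N-1}$, and the odd ones lie on distinct edges, at distance at least $\theta$ from the endpoints.

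Let $k_j=-2$ for even $j$ and $k_j=1$ for odd $j$. For $0\le j<2\ell$, put $g_j=b_{j+1}-b_j+k_je$. Then
$$g_{2i}=(\sqrt2\,\theta v_i,\ \theta^2/2-2),\qquad g_{2i+1}=(\theta v_i,\ 1-\theta^2/2),\qquad\|g_j\|^2=k_j^2+\theta^4/4.\tag{5}$$
Write $g_j=t_j(u_j,1)$ with $t_j\in\mathbb R$. We have $\|u_j\|\le0.72\,\theta$ for even $j$ and $\theta\le\|u_j\|\le2\theta$ for odd $j$. Thus
$$|t_j|\ge1/2,\qquad\|u_j\|\le2\theta,\qquad\theta/4\le\|u_{j+1}-u_j\|\le4\theta.\tag{6}$$

**Cells.** Let $\lambda_j(y,z)=z+u_j\cdot y$, and define the thin convex set
$$\mathcal P_j=\{(y,z):\ \|y\|\le1,\ |\lambda_j(y,z)|\le\theta/10\}.$$
Its points satisfy $|z|\le3\theta$ and $\|(y,z)\|\le2$. The cells are the sets
$$\mathcal C_{j,h}=b_j+he+s_h\mathcal P_j,$$
indexed by the integers $j,h$ with
$$0\le j<2\ell,\qquad K\le h\le H,\qquad h\equiv k_0+\dots+k_{j-1}\pmod K.$$
All their points have horizontal part of norm at most $1/4$. By (4), cells with different $h$ are separated vertically, and cells with different $j$ are separated horizontally. They lie in $\mathcal X$ and are disjoint from $\mathcal W$.

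**Objective.** With $F=4\ell+J+6$, define
$$f_0(x)=\begin{cases}\sqrt{1+\|x-x^*\|^2}-1,&x\in\mathcal W,\\ 6+2(2\ell-j)+(H-h)/K,&x\in\mathcal C_{j,h},\\ F,&\text{otherwise.}\end{cases}$$
The initial point is $x_0=b_0+Ke\in\mathcal C_{0,K}$, and $f_0(x_0)=F-1\le n$. We analyze DFDS on $f_0$ and smooth the function afterward.

### 4.2 The moves of DFDS

The first lemma identifies the cells that can be reached in one move.

**Lemma 4.** *Suppose that $x\in\mathcal C_{j,h}$ and $x'\in\mathcal C_{j',h'}$ are at a positive integer distance. Then this distance is $|h'-h|$, and one of the following holds:*
$$j'=j,\qquad(j',h')=(j+1,\ h+k_j),\qquad(j',h')=(j-1,\ h-k_{j-1}).$$

*Proof.* Write $x'-x=(Y,\ h'-h+Z)$ and $b_{j'}-b_j=(\bar Y,\bar Z)$. Then
$$\|Y-\bar Y\|\le2s,\qquad|Z-\bar Z|\le6\theta s,\qquad\|Y\|\le1/2,\qquad|Z|\le\theta^2.$$
The distance differs from $|h'-h|$ by less than $1$, so it equals $|h'-h|$. Squaring gives
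$$\|Y\|^2+2(h'-h)Z+Z^2=0.$$
In particular $\|Y\|^2\le2H\theta^2$, and hence $\big|\|Y\|^2-\|\bar Y\|^2\big|\le8H\theta s$. Also $|2(h'-h)(Z-\bar Z)|\le12H\theta s$ and $Z^2\le\theta s$. Therefore
$$\Big|\frac{\|\bar Y\|^2}{\theta^2}+(h'-h)\frac{2\bar Z}{\theta^2}\Big|\le\frac{21Hs}{\theta}<\frac1{7H}.\tag{7}$$

*Case 1: $j$ and $j'$ have the same parity.* Here $\bar Z=0$. So (7) gives $\|\bar Y\|<\theta$, which forces $j'=j$.

*Case 2: the parities differ.* The claim is symmetric in the two cells, so let $j=2m$ and $j'=2i+1$. Put
$$\omega=a_m-a_i,\qquad\beta=\omega\cdot v_i,\qquad t=\|\omega\|^2-\beta.$$
Both $\beta$ and $t$ are integers, and $t\ge\beta^2-\beta\ge\max\{0,\beta-1\}$. Since $\Lambda^2=3+2\sqrt2$ and $2\sqrt2\Lambda=\Lambda^2+1$,
$$\frac{\|\bar Y\|^2}{\theta^2}=\|\sqrt2\,v_i-\Lambda\omega\|^2=2-\beta+3t+2\sqrt2\,t.$$
By (7), this number is at distance less than $1/(7H)$ from the integer $h-h'$. It is at least $t+1$, so $t\le H$. Moreover, $|2\sqrt2\,t-l|<1/(7H)$ for some integer $l$.

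If $t\ge1$, then $|8t^2-l^2|\ge1$. This gives
$$|2\sqrt2\,t-l|\ge\frac1{4\sqrt2\,t+1}\ge\frac1{7H},$$
a contradiction. Hence $t=0$, so $\omega=0$ or $\omega=v_i$. In the first case $j'=j+1$ and $h-h'=2$. In the second case $j'=j-1$ and $h-h'=1$. ∎

**Definition 3.** A move from $\mathcal C_{j,h}$ to $\mathcal C_{j+1,h+k_j}$ is an *advance*, and a move to $\mathcal C_{j,h+K}$ is a *drop*. The cell $\mathcal C_{j,h}$ is a *top cell* if $j$ is even and $h\le K+1$.

The probabilities of these moves are bounded in terms of
$$\bar p=2\gamma_N(5000/\rho)^{N-1},\qquad q=2(960/K)^{N-1}.$$
For large $C_0$ we have $\bar p\le1/2$ and $\bar p\le2\cdot6000^{N-1}p$.

**Lemma 5.** *Let $x\in\mathcal C_{j,h}$, where $j\le2\ell-2$ and $h\le H-K$. For the objective $f_0$, the following statements hold.*

1. *We have $p_x>0$, and every move from $x$ is an advance or a drop.*
2. *If $\mathcal C_{j,h}$ is a top cell, then the move is a drop and $p_x\le\bar p$.*
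3. *Otherwise, the move is a drop with probability at most $q$.*

*Proof.* Write $x=b_j+he+w$ with $w\in s_h\mathcal P_j$. For any cell $\mathcal C_{j,h+k}$ with $k>0$,
$$x+kd\in\mathcal C_{j,h+k}\iff w+k(d-e)\in s_{h+k}\mathcal P_j.\tag{8}$$

*Statement 1.* By Lemma 4 and the values of $f_0$, a grid point is $1$-better than $x$ exactly when it lies in $\mathcal C_{j+1,h+k_j}$, in $\mathcal W$, or in a cell $\mathcal C_{j,h+k}$ with $k\ge K$. We show that in the last two cases $x+Kd\in\mathcal C_{j,h+K}$, so the search ends no later than this point.

A grid point in $\mathcal C_{j,h+k}$ must be $x+kd$, by Lemma 4. The right side of (8) then holds at both $0$ and $k$. Since $\mathcal P_j$ is convex and $s_h$ is linear in $h$, it also holds at $K$.

Suppose next that the ray meets $\mathcal W$, and write $d=(d',d_N)$. The well is at vertical distance at least $\rho/8>K$ from $x$. Hence $d_N>0$ and $\|d'\|\le5.25/(\rho/8)\le\phi$. It follows that
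$$|\lambda_j(d-e)|\le\phi^2+2\theta\phi\le3\theta\phi,$$
so $d-e\in30\phi\,\mathcal P_j$. Thus $w+K(d-e)\in s_{h+K}\mathcal P_j$, as required. The rays meeting $\mathcal W$ have positive probability, so $p_x>0$.

*Statement 2.* A drop requires $d_N>0$ and $K\|d'\|\le s_h+s_{h+K}\le3s_h$. By (F2),
$$\sigma\{d:\ d\text{ produces a drop}\}\le2\gamma_N(3s_h/K)^{N-1}.\tag{9}$$
At a top cell we have $h+k_j<K$, so no advance exists. Also $3s_h/K\le100\phi=5000/\rho$, and (9) gives $p_x\le\bar p$.

*Statement 3.* Now $\mathcal C_{j+1,h'}$ is a cell, where $h'=h+k_j$, and $s_h/2\le s_{h'}\le2s_h$. Since $|\lambda_j(w)|\le\theta s_h/10$, (6) provides a vector $y_0$ with
$$(u_{j+1}-u_j)\cdot y_0=-\lambda_j(w),\qquad\|y_0\|\le0.4\,s_h.$$
Fix any $y$ with $\|y-y_0\|\le s_h/160$. Consider the vertical segment of points $w'=(y,z)$ with $|\lambda_j(w'-w)|\le\theta s_h/40$. On this segment $\|y\|\le s_{h'}$, and
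$$|\lambda_{j+1}(w')|=|\lambda_j(w'-w)+(u_{j+1}-u_j)\cdot(y-y_0)|\le\frac{\theta s_h}{20}\le\frac{\theta s_{h'}}{10}.$$
So $x'=b_{j+1}+h'e+w'$ lies in $\mathcal C_{j+1,h'}$, and $\|w'-w\|\le6s_h$. By (5),
$$\|x'-x\|^2-k_j^2=2t_j\lambda_j(w'-w)+\frac{\theta^4}4+\|w'-w\|^2.$$
At the two ends of the segment, the first term on the right has opposite signs and absolute value at least $\theta s_h/40$. The other two terms sum to at most $\theta\phi/4+36s_h^2$. This is less than $\theta s_h/40$, because $30K\phi\le s_h\le\theta/(10^3H^2)$. Hence $\|x'-x\|=|k_j|$ at some point of the segment.

The corresponding direction produces an advance, since $|k_j|<K$. As $y$ varies, the horizontal parts of these directions fill a ball of radius at least $s_h/320$. By (F1), they have probability at least $\gamma_N(s_h/320)^{N-1}$. Dividing (9) by this bound gives $q$. ∎

We next show that the iterates return to the top cells many times.

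**Lemma 6.** *Run DFDS on $f_0$ with $M=\infty$. With probability at least $1-17K/\ell$, the points $x_0,\dots,x_\ell$ all lie in cells with $h\le H-K$, and at least $\ell/(5K)$ of $x_0,\dots,x_{\ell-1}$ lie in top cells.*

*Proof.* Let $\tau$ be the first index at which the iteration point lies in a cell with $h>H-K$. Each move raises $j$ by at most one, so Lemma 5 applies to $x_k$ for all $k<\min\{\tau,\ell\}$.

For $x_k\in\mathcal C_{j,h}$, put $\tilde h_k=h$ if $j$ is even and $\tilde h_k=h+3/2$ if $j$ is odd. Every advance lowers $\tilde h_k$ by $1/2$, and every drop raises it by $K$.

Let $\mu=2^{N-1}$ and $U_k=\mu^{\tilde h_k/K}$. Since $N\ge3$,
$$\mu^{-1/(2K)}\le1-\frac1{2K},\qquad q\mu\le2\Big(\frac{1920}K\Big)^2\le\frac1{4K}.$$
Outside the top cells, the conditional mean of $U_{k+1}$ is thus at most $(\mu^{-1/(2K)}+q\mu)U_k\le U_k$. At a top cell, $U_{k+1}\le\mu^3$. Hence $E[U_{\min\{\tau,\ell\}}]\le(\ell+1)\mu^3$. As $U_\tau\ge\mu^{J-1}$,
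$$P(\tau\le\ell)\le(\ell+1)\mu^{4-J}\le1/\ell.$$

Among the first $\min\{\tau,\ell\}$ moves, let $B_0$ count the drops from top cells and $B_1$ the other drops. By Lemma 5, $B_1$ is stochastically dominated by a binomial variable with $\ell$ trials and success probability $q\le1/(16K)$. Chebyshev's inequality gives $P(B_1\ge\ell/(8K))\le16K/\ell$.

If $\tau>\ell$, then $\tilde h_\ell\ge K=\tilde h_0$. This means
$$K(B_0+B_1)\ge\tfrac12(\ell-B_0-B_1),$$
so $B_0+B_1\ge\ell/(3K)$. Outside the two exceptional events, $B_0\ge\ell/(3K)-\ell/(8K)\ge\ell/(5K)$. ∎

### 4.3 Lower bounds

**Theorem 2.** *Let $N\ge3$, and let $\rho$ and $n$ satisfy (3). There is an instance of (1) satisfying Assumption 1, with $\mathcal X$ a ball, $f\in C^\infty$, $D_0/R=\rho$ and $k_{\max}\le n$, for which the following statements hold.*

1. *$E[M_\epsilon]\ge cn/\bar p$. With $M=\infty$, DFDS makes at least $cn\rho/\bar p$ evaluations on average before it finds an $\epsilon$-optimal point.*
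2. *For every $M$, the output is $\epsilon$-optimal with probability at most*
$$\frac Cn+\exp\big(-cn(1-\bar p)^M\big).$$

*Proof.* We first treat $f_0$. Let $\mathcal A$ be the event of Lemma 6, which has probability at least $1/2$ for large $C_0$. Condition on a sequence of iteration points in $\mathcal A$.

At least $\ell/(5K)$ of these points lie in top cells, where $p_x\le\bar p$. Each of them has at least $1/\bar p-1\ge1/(2\bar p)$ failed directions on average. A failed direction costs at least $\rho/4$ evaluations, since all cells lie within $\rho/8$ of the center of $\mathcal X$. This proves Statement 1 for $f_0$.

At each of these points, independently, the first $M$ directions fail with probability at least $(1-\bar p)^M$. If this happens at any of them, the run with parameter $M$ stops in a cell, and its output lies outside $\mathcal W$. The success probability is therefore at most
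$$\frac{17K}\ell+\exp\Big(-\frac{\ell}{5K}(1-\bar p)^M\Big),$$
which proves Statement 2 for $f_0$.

It remains to smooth $f_0$. List the cells and the well as $\mathcal E_i$, and let $f_i$ be the smooth expression that defines $f_0$ on $\mathcal E_i$. For small $\eta>0$, the $\eta$-neighborhoods of these compact sets are disjoint. Choose smooth functions $\chi_i$ with values in $[0,1]$ that equal $1$ on $\mathcal E_i$ and vanish outside its $\eta$-neighborhood. Set
$$f=F+\sum_i\chi_i\,(f_i-F).$$
Then $f^*=0$, $f(x_0)\le n$, and $f>4$ outside $\mathcal W$. As $\epsilon=3$, every $\epsilon$-optimal point lies within $\sqrt{15}<4$ of $x^*$. The unit ball about such a point lies in $\mathcal W$, where $f$ is $1$-Lipschitz. So Assumption 1 holds.

The functions $f$ and $f_0$ differ only at points whose distance from $\bigcup_i\mathcal E_i$ lies in $(0,\eta)$. These sets decrease to the empty set as $\eta\downarrow0$. The first $\min\{\tau,\ell\}$ moves on $f_0$ involve finitely many evaluations almost surely. Hence the event that they avoid this set increases to an event of probability one. On this event the runs on $f$ and $f_0$, driven by the same directions, agree through these moves.

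For small $\eta$, monotone convergence therefore preserves the bounds of Statement 1 up to a factor $2$. The bound of Statement 2 increases by at most $1/n$, for all $M$ at once. ∎

**Remark 1.** On this instance, PRS reaches $\overline{\mathcal B}(x^*,R)$ within $(\rho/2)^N$ evaluations on average. IHR does so within $N\rho^N/2$, since for $R=1$ its proposal density is at least $2\rho^{-N}$ divided by the area of $\mathcal S^{N-1}$. For the largest $n$ in (3), DFDS needs at least $c_N\rho^{2N-1}/\log^{3(N-1)}\rho$ evaluations.

**Remark 2.** For small $\eta$, the set $\{6\le f\le f(x_0)\}$ has volume at most $C_Nn\rho^{-(N+1)}\log^{N+4}\rho$. It contains at least $cn$ iteration points on average. The exponent $N+1$ in Lemma 3 is therefore optimal.

To compare the upper and lower bounds, we introduce two worst-case quantities.

**Definition 4.** Consider all instances in dimension $N$ that satisfy Assumption 1, $D_0/R=\rho$ and $k_{\max}\le n$. Let $T^*(\rho,n)$ be the supremum of $E[M_\epsilon]$ over them. Let $M^*(\rho,n)$ be the least $M$ for which DFDS outputs an $\epsilon$-optimal point with probability at least $1/2$ on all of them.

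**Theorem 3.** *Fix $N\ge3$. For all sufficiently large $\rho$ and $n$,*
$$c_N\,\rho^{N-1}\min\Big\{n,\ \Big(\frac\rho{\log^3\rho}\Big)^{N-1}\Big\}\le T^*(\rho,n)\le C_N\,\rho^{N-1}\min\{n,\ \rho^{2N+1}\log\rho\}$$
*and*
$$c_N\,\rho^{N-1}\log\min\{n,\rho\}\le M^*(\rho,n)\le C_N\,\rho^{N-1}\log\min\{n,\rho\}.$$

*Proof.* Both $p$ and $\bar p$ have order $\rho^{-(N-1)}$. The upper bounds follow from Theorem 1, because $M\ge p^{-1}\log(2\bar n)$ suffices and $\log(2\bar n)\le C_N\log\min\{n,\rho\}$.

For the lower bound on $T^*$, apply Theorem 2 with the largest integer not exceeding $n$ that satisfies (3).

For the lower bound on $M^*$, apply Theorem 2 with $n'=\min\{n,\lfloor\rho\rfloor\}$. This integer satisfies (3) for large $\rho$ and $n$, because $N-1\ge2$. If $M\le(\log n')/(4\bar p)$, then
$$(1-\bar p)^M\ge e^{-2\bar pM}\ge(n')^{-1/2}.$$
The success probability is then at most $C/n'+e^{-c\sqrt{n'}}$, which is less than $1/2$. ∎

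**Remark 3.** Take $n=\lfloor\rho\rfloor$ and $M=\lfloor(\log n)/(4\bar p)\rfloor$, and let $\rho\to\infty$ with $N$ fixed. On the instances of Theorem 2, the success probability tends to $0$. However, $p_{N,\alpha}\ge p$ and $pM\to\infty$, so $1-(1-p_{N,\alpha})^M\to1$. Thus [1, Theorem 2] is false as stated. Its proof conditions on the last iteration point in $\mathcal U$, whose index is not a stopping time. Convergence in probability as $M\to\infty$ remains true, by Theorem 1.

We end with two settings in which shadows cost little or nothing.

**1. Complete line search.** Suppose that Step 2 examines all grid points in $\mathcal X_R$ and takes the best one, provided it is $\delta$-better. By Lemma 1, every direction drawn in $\mathcal U$ then leaves $\mathcal U$ with probability at least $p$, as in [5]. Hence $E[M_\epsilon]\le1/p$. At least $M$ directions are drawn before the run stops, so the success probability is at least $1-(1-p)^M$.

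**2. Global Lipschitz continuity.** Suppose that $f$ is $L$-Lipschitz on all of $\mathcal X_R$, that $R\le\delta/L$, and that $\mathcal X$ contains a ball of radius $r$. Then the unmodified algorithm satisfies
$$E[M_\epsilon]\le\frac1p\Big(1+\frac{D_0}{(N-2)r}\Big).$$

Indeed, for each integer $i\ge0$, at most one iteration point $x$ has $(i+2)\delta<f(x)-f^*\le(i+3)\delta$. Such a point can exist only if $i<\rho$. Shrink the given ball toward $x^*$ by the factor $i/\rho$, and then enlarge its radius by $R$. The resulting ball lies in $\mathcal X_R$ and has radius $R(1+ir/D_0)$. Its points are within $(i+1)R$ of $x^*$, so they are $\delta$-better than $x$. Lemma 1 gives $p_x\ge p\,(1+ir/D_0)^{N-1}$, and summing $1/p_x$ over $i$ proves the bound.

## 5 Conclusions

Under the assumption made in [1], accepting the first improving point on a ray can be expensive. The factor $1/\epsilon$ in the complexity of DFDS is necessary until it nearly equals the number of directions used by a complete line search. The cost is nevertheless bounded in terms of $D_0/R_\epsilon$ and $N$ alone. Together these facts determine the order of the stopping parameter $M$. The extra cost disappears if the line search is completed, or if the step is chosen from a global Lipschitz constant on a fixed convex body.

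Several questions remain. We have shown that $\sup_nT^*(\rho,n)$ lies between $\rho^{2N-2-o(1)}$ and $\rho^{3N+o(1)}$, but we have not determined its exponent. Both the upper bound and the construction use $N\ge3$, so the planar case is open. Our instances also have large constants and a prescribed initial point, and it would be interesting to know how much shadowing occurs on standard benchmarks.
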